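# Offline Policy Evaluation and Optimization under Confounders with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An unobserved confounder may persist indefinitely and react to every action. In this setting fitted Q-evaluation fails even with infinite data, and importance sampling needs a sample that is exponential in the horizon $H$. We show that the sample complexity is polynomial in $H$ when the dynamics are stationary, and we find its exact exponent.

Suppose that the confounder takes $U\ge2$ values, the *observed* state mixes in time $t$, and the evaluation policy exceeds an unconfounded behavior policy by a factor of at most $\tau$. When $t\log\tau\ge1$, the number of logged transitions needed for error $\gamma H$ is
$$\left(H^{2U-1}/\gamma\right)^{1+t\log\tau+o(1)},$$
up to a factor that is nearly quadratic in the number of observed states and nearly linear in the number of actions. The confounder need not mix or be identifiable, and no proxies or separation are required. Maximum likelihood attains this rate for all history-dependent policies at once.

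If the behavior policy is confounded with sensitivity $1+\varepsilon$, the error gains an additive term of order $\min\{H,\varepsilon H^2\}$, which is also optimal. Finally, randomly logged data suffices to learn a near-optimal policy, and for $U\ge3$ online exploration can improve the exponent by at most a constant factor.

## 1 Introduction

Offline data rarely records everything that drives a system. A patient may have an undiagnosed condition that progresses slowly, responds to treatment and stays invisible for a long time. Such a variable is a *confounder with memory*.

Kausik et al. [2022] organized offline policy evaluation (OPE) by the memory of the confounder. They gave guarantees at the two extremes, where the confounder is redrawn at every step or never changes. For general memory they proved a negative result: on a stationary example with two states and two confounder values, fitted Q-evaluation (FQE) has error $\Omega(H)$ with infinite data. They took this as evidence that guarantees require further structure on the confounder, and left open whether another method could succeed.

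We show that a bound on the number of confounder values is enough, and we determine what memory costs. The regime of interest has many observed states and few confounder values. The number of observed states must therefore stay out of the exponent.

| Confounder | Further requirements | Data for error $\gamma H$ |
|---|---|---|
| Never changes [Kausik et al., 2022] | Separation, mixing, concentrability | Polynomial in $H$ and $1/\gamma$ |
| Mixes jointly with the state in time $t$ [Hu and Wager, 2023] | Stationary evaluation policy | $\gamma^{-(2+t\log\tau)}$ transitions, for average reward |
| Arbitrary (importance sampling) | None | $\tau^H/\gamma^2$ trajectories |
| **Arbitrary memory, $U$ values** (Theorems 1 and 3) | Observed state mixes in time $t\ge1/\log\tau$ | $(H^{2U-1}/\gamma)^{1+t\log\tau+o(1)}$ transitions, and this is optimal |

*Table 1: The cost of OPE under different kinds of memory. The last three rows assume an unconfounded behavior policy with overlap $\tau$. Polynomial factors in the numbers of states and actions are omitted.*

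We answer three questions.

- Q.1. *How much data does OPE need when the confounder has arbitrary memory?*
- Q.2. *How much error remains when the behavior policy also depends on the confounder?*
- Q.3. *Can the same data be used to find a near-optimal policy?*

**Paper Structure and Contributions.**

*Lower Bounds, Section 3:* Theorem 1 bounds the statistical error of every estimator from below. Theorem 2 shows that sensitivity $1+\varepsilon$ forces an error of order $\min\{H,\varepsilon H^2\}$ for any amount of data.

*Matching Upper Bounds, Sections 3.1 and 3.2:* Theorem 3 shows that maximum likelihood matches both bounds, using trajectories of logarithmic length. It rests on our main technical result, Theorem 4: two models that are close on short logged trajectories have close values at long horizons. The constants in this inequality do not depend on the number of observed states. If the observed states split into $K$ regions that mix only internally, $2U-1$ becomes $K(2U-1)$, which is again exact. This version covers every finite stationary confounded MDP.

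*Policy Optimization, Section 4:* Corollary 5 gives a guarantee against the best history-dependent policy. Theorem 6 gives a lower bound for online algorithms.

**Related Work.** Hu and Wager [2023] found the minimax rate of OPE in partially observed MDPs (POMDPs) whose full state mixes. They allow any number of hidden values, but the hidden variable must forget its past. Mehrabi and Wager [2024] obtained the exponent $\max\{2,1+t\log\tau\}$ for mixing MDPs with no hidden variable. We show that a finite confounder leaves this exponent of the accuracy unchanged, and that its cost falls on the horizon. Our lower bounds use a chain that must be climbed without interruption, a device familiar from this line of work.

Kwon et al. [2024] avoid exponential dependence on $H$ without separation, for a static hidden variable and with online exploration. Guarantees for general POMDPs assume that observations reveal the hidden state or provide proxies for it [Tennenholtz et al., 2020; Liu et al., 2022; Zhang and Jiang, 2025]. With time-dependent dynamics, a constant number of hidden values per step already gives exponential lower bounds [Krishnamurthy et al., 2016; Jajoo, 2026]. Our model is known in planning as a mixed observability MDP [Ong et al., 2010].

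The number $2U-1$ comes from automata theory. Two machines with $U$ states that agree on words of length $2U-1$ agree forever [Moore, 1956; Paz, 1971]. Theorem 4 is a quantitative version of this fact in the presence of a large observed state, and Theorem 1 uses a standard extremal pair of machines. The proof also uses observable operators [Jaeger, 2000], a variant of the observability Gramian, and the standard bracketing analysis of maximum likelihood [van de Geer, 2000].

## 2 Setup and Assumptions

### 2.1 Background

A stationary confounded MDP has finite sets $\mathcal S,\mathcal U,\mathcal A$ of observed states, confounder values and actions, of sizes $S,U,A$. It starts at $(s_1,u_1)\sim d_0$ and moves by an arbitrary kernel $\mathbb P(s',u'\mid s,u,a)$. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known.

The data consists of $n$ independent trajectories $(s_1,a_1,\dots,a_T,s_{T+1})$ drawn under a stationary behavior policy $\pi_b(a\mid s,u)$. There are $N=nT$ logged transitions. We call $\mathcal M=(d_0,\mathbb P,\pi_b)$ a *model*.

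An evaluation policy $\pi(a_h\mid s_1,a_1,\dots,s_h)$ may use the whole observed history, but not the confounder. Its value is $V_1^\pi=\mathbb E^\pi\sum_{h=1}^H r(s_h,a_h)$. The logged length $T$ need not equal $H$.

### 2.2 Assumptions on Sensitivity, Overlap and Mixing

**Assumption 1 (Sensitivity).** For a known nominal policy $\bar\pi(a\mid s)$ and $\Gamma=1+\varepsilon\ge1$,
$$\Gamma^{-1}\bar\pi(a\mid s)\le\pi_b(a\mid s,u)\le\Gamma\,\bar\pi(a\mid s)\quad\text{for all }s,u,a.$$

The usual odds-ratio sensitivity model implies these inequalities. The case $\Gamma=1$ is a sequentially randomized trial.

A *continuation* of a policy is the policy obtained by fixing an initial part of the history.

**Assumption 2 (Overlap).** The class $\Pi$ of evaluation policies is closed under continuation. For some $\tau\ge2$, every $\pi\in\Pi$ satisfies $\pi(a\mid s_1,\dots,s_h)\le\tau\bar\pi(a\mid s_h)$.

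For example, $\Pi$ may consist of one stationary policy. If $\bar\pi$ is uniform and $\tau=A$, it may consist of all policies. We assume no coverage of states or of confounder values.

**Assumption 3 (Observed Mixing with $K$ Regions).** There are integers $K,\ell\ge1$, a number $\lambda\in(0,1)$ and a distribution $\mu$ on $\mathcal S$ such that, for all $\pi\in\Pi$, all $s,u$ and all $G\subseteq\mathcal S$,
$$\Pr{}^\pi(s_{\ell+1}\in G\mid s_1=s,u_1=u)\le\lambda+(1-\lambda)K\mu(G).$$

This is Doeblin's condition, imposed only on the observed state. It holds in each of the following cases.

- *The observed state mixes.* The law of $s_{\ell+1}$ always dominates $(1-\lambda)\mu$. Here $K=1$.
- *There are $K$ regions.* The law of $s_{\ell+1}$ dominates $(1-\lambda)\mu_i$ for one of $K$ fixed distributions, which may depend on $(s,u,\pi)$. Take $\mu$ to be their average.
- *Densities are bounded.* If $\mathbb P(s'\mid s,u,a)\le K\mu(s')$, take $\ell=1$ and any $\lambda$. Every model satisfies this with $K=S$ and $\mu$ uniform.

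Our results are stated in terms of
$$t:=\frac{\ell}{\log(1/\lambda)},\qquad m:=K(2U-1),\qquad \alpha:=\max\{2,\ 1+t\log\tau\}.$$
The constants $c,C>0$, and those hidden by $O(\cdot)$, depend only on $U,K,\ell,\lambda,\tau$ and the exponent $\beta$ introduced below.

## 3 OPE under Confounders with Memory

We begin with two lower bounds, proved in Appendix A. In both, Assumptions 1–3 hold with $\ell=1$ and with $\Pi$ the class of all policies.

**Theorem 1 (Lower Bound from Memory).** *Fix $U\ge2$, $K\ge1$, $\lambda\in(0,1)$ and $\tau\ge2$, and let $H\ge C\log(2N)$. There are two models with $\Gamma=1$, $A=2$ and $S=O(\log(NH))$, and a policy $\pi_e$, such that every estimator of $V_1^{\pi_e}$ has error at least*
$$cH\min\left\{1,\ H^{m}N^{-1/(1+t\log\tau)}\right\}$$
*with probability at least $1/4$ in one of the two models. With $m-1$ in place of $m$, this holds for a deterministic stationary $\pi_e$.*

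**Theorem 2 (Lower Bound from Sensitivity).** *Let $\varepsilon>0$ and $H\ge\max\{4,1/\lambda\}$. There are two models with $S=3$, $U=A=2$, $K=1$ and sensitivity $1+\varepsilon$ whose data have the same law for every $T$, but in which the values of some policy differ by at least $c\min\{H,\varepsilon H^2\}$.*

### 3.1 Likelihood-Based Method

FQE treats the observed state as Markov. The following method keeps the confounder in the model, although the data may not identify it.

> **Algorithm 1: Likelihood-Based OPE**
>
> 1. **input:** the data, $U$, and the class $\mathfrak M$ of models satisfying Assumptions 1 and 3 for the given parameters.
> 2. Find $\hat{\mathcal M}\in\mathfrak M$ that maximizes the likelihood of the observed trajectories.
> 3. **return:** $\hat V_1^\pi:=V_1^\pi(\hat{\mathcal M})$ for any $\pi\in\Pi$.

**Theorem 3 (Error of the Likelihood-Based Method).** *Under Assumptions 1–3, let $0<\beta<1/\alpha$, $n\ge2$ and $T\ge C\log n$. With probability at least $1-\delta$, for all $H\ge1$ and all $\pi\in\Pi$,*
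$$|\hat V_1^\pi-V_1^\pi|\le2\varepsilon H^2+CH^{m+1}\left(\frac{S^2A\log(nTSA)+\log(1/\delta)}{n}\right)^{\beta}.$$

The proof is in Appendix C. To compare with Theorem 1, let $U\ge2$, $\ell=1$, $t\log\tau\ge1$ and $\Gamma=1$. Let $H$ be large and $e^{-cH}\le\gamma\le c$. Then, for error $\gamma H$ at constant confidence,
$$N=\tilde O(S^2A)\,(H^m/\gamma)^{\alpha+o(1)}\ \text{ suffices,}\qquad N\ge c\,(H^m/\gamma)^{\alpha}\ \text{ is necessary.}$$
The hard instances have $S=O(\log(H/\gamma))$, so the exponents of both $H$ and $\gamma$ are exact. Theorem 2 shows that the term $\varepsilon H^2$ is optimal as well.

The example on which FQE fails [Kausik et al., 2022, Theorem 6] satisfies our assumptions with $K=U=\tau=2$. Theorem 3 also shows that the $O(\varepsilon H^2)$ error which that paper obtains for memoryless confounders is achievable under arbitrary memory.

If $\mu$ is unknown, the algorithm can maximize over it too. The true and fitted models then both satisfy Assumption 3 with the average of their two measures and with $2K$, so the theorem holds with $2m$ in place of $m$.

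### 3.2 From Short Trajectories to Long Horizons

For two models, let $P_1,P_2$ be the laws of a logged trajectory of length $T$, and write $\mathsf h_T^2=\sum(\sqrt{P_1}-\sqrt{P_2})^2$.

**Theorem 4 (Extrapolation Inequality).** *Let $0<\beta<1/\alpha$. There are constants $C$ and $\rho\in(0,1)$ with the following property. If $\mathcal M_1$ and $\mathcal M_2$ satisfy Assumptions 1–3 with the same parameters, then for all $T,H\ge1$ and $\pi\in\Pi$,*
$$|V_1^\pi(\mathcal M_1)-V_1^\pi(\mathcal M_2)|\le2\varepsilon H^2+CH^{m+1}\left(\mathsf h_T^2+\rho^T\right)^\beta.$$

The proof, in Appendix B, runs as follows. At each observed state, the discrepancy between the models is a vector in $\mathbb R^{2U}$. We choose a basis of this space and give each basis vector a *level*, which measures how visible it is in short logged trajectories. The danger is that a nearly invisible discrepancy climbs to a visible level under the evaluation policy.

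There are $2SU$ levels in all, and each could cost a factor of $H$. However, a discrepancy can wait near a level only while the observed state stays among the states that have a basis vector near that level. By Assumption 3, a long wait requires these states to have $\mu$-mass about $1/K$. Each state has only $2U-1$ basis vectors below its most visible one. Hence there are at most $K(2U-1)$ places to wait, and only these cost a factor of $H$.

## 4 Policy Optimization under Confounders with Memory

Theorem 3 is uniform over $\Pi$, so we can plan in the fitted model.

**Corollary 5 (Offline Policy Optimization).** *In the setting of Theorem 3, let $\hat\pi$ maximize $\hat V_1^\pi$ over $\Pi$. With probability at least $1-\delta$, the suboptimality $\sup_{\pi\in\Pi}V_1^\pi-V_1^{\hat\pi}$ is at most twice the bound of Theorem 3.*

*Proof.* For every $\pi\in\Pi$, we have $V_1^\pi-V_1^{\hat\pi}\le(V_1^\pi-\hat V_1^\pi)+(\hat V_1^{\hat\pi}-V_1^{\hat\pi})$. ∎

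Suppose that Assumption 3 holds for all policies, and that $t\log A\ge1$. Uniformly random actions then yield a policy within $\gamma H$ of the best history-dependent policy after
$$\tilde O(S^2A)\left(H^{K(2U-1)}/\gamma\right)^{1+t\log A+o(1)}$$
transitions. For $U\ge3$, an exponent of this order is needed even with interaction.

**Theorem 6 (Lower Bound for Online Exploration).** *Fix $U\ge3$, $K\ge1$, $\lambda\in(0,1)$, $\ell=1$ and $\tau=A\ge2$, and let $H\ge C$. Consider any algorithm that interacts adaptively for at most $cH^{K(U-2)t\log A}$ episodes and then outputs a policy. Its expected suboptimality is at least $cH$ on some stationary confounded MDP with $S=O(\log H)$ that satisfies Assumption 3 for all policies.*

The proof is in Appendix D.

## 5 Conclusion and Future Work

With stationary dynamics, a finite confounder with arbitrary memory has a polynomial cost in the horizon. For OPE the exponent is the product of the number of observed regions $K$, the factor $2U-1$ from the confounder, and the factor $1+t\log\tau$ from overlap and mixing.

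Several questions remain.

- The bounds match when $t\log\tau\ge1$ and data is counted in transitions. If all trajectories must have length $H$, our bounds on their number differ by one factor of $H$.
- For policy optimization, we determine the exponent only up to a constant factor.
- The results are statistical. The constant $C$ is large, and we give no efficient method for maximizing the likelihood or for planning.
- We take the nominal policy $\bar\pi$ to be known.

## References

- Y. Hu and S. Wager (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*. arXiv:2110.12343.
- H. Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
- P. Jajoo (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang and A. Tewari (2022). Offline policy evaluation and optimization under confounding. arXiv:2211.16583.
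- A. Krishnamurthy, A. Agarwal and J. Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- J. Kwon, S. Mannor, C. Caramanis and Y. Efroni (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- M. Mehrabi and S. Wager (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- E. F. Moore (1956). Gedanken-experiments on sequential machines. In *Automata Studies*.
- S. C. W. Ong, S. W. Png, D. Hsu and W. S. Lee (2010). Planning under uncertainty for robotic tasks with mixed observability. *International Journal of Robotics Research*.
- A. Paz (1971). *Introduction to Probabilistic Automata*. Academic Press.
- G. Tennenholtz, S. Mannor and U. Shalit (2020). Off-policy evaluation in partially observable environments. *AAAI*. arXiv:1909.03739.
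- S. van de Geer (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- Y. Zhang and N. Jiang (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

## Appendix A. Lower Bounds for OPE

### A.1 A Slow Observed Clock

A *ladder* of height $k\ge1$ has a position $j\in\{0,\dots,k\}$, initially $0$. At each step we toss a coin with success probability $\lambda$. A failure sends $j$ to $0$, and a success sends it to $\min\{j+1,k\}$. A *tick* is a move from $k-1$ to $k$. Let $L_h$ be the number of ticks in the first $h$ tosses.

**Lemma 7.** *If $q\ge1$, $H\ge4q(k+1)$ and $H\lambda^k\le1$, then*
$$\Pr(L_{\lfloor H/2\rfloor}\ge q)\ge\left(\frac{(1-\lambda)H\lambda^k}{8q}\right)^q,\qquad \Pr(L_H\ge q)\le(H\lambda^k)^q.$$

*Proof.* Any $q$ ticks require $q$ disjoint runs of $k$ successes. A union bound gives the second inequality.

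For the first, take $q$ consecutive intervals of $\lfloor H/(2q)\rfloor$ tosses. A failure followed by $k$ successes produces a tick and has probability $p=(1-\lambda)\lambda^k$. This pattern has $z$ placements in an interval, where $H/(4q)\le z\le H$. Two placements are either mutually exclusive or independent. By Bonferroni's inequality, the pattern occurs in the interval with probability at least $zp-(zp)^2/2\ge zp/2$. The intervals are independent. ∎

### A.2 Proof of the Lower Bound from Memory, Theorem 1

**Environments.** The observed state is $(x,j,f)$, where $x\in\{0,\dots,K-1\}$, $j$ is a ladder position and $f\in\{0,1\}$ is a flag. The confounder is $u\in\{0,\dots,U-1\}$. Together, $u$ and $x$ encode a counter $i=Ku+x$. All coordinates start at $0$.

- Action $0$ resets all coordinates to $0$.
- Action $1$ moves the ladder, and each tick increases $i$ by one.
- A tick at $i=KU-1$ is an *overflow*. It sets $i=0$ in $\mathcal M_1$ and $i=K$ in $\mathcal M_2$.
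- The flag equals $1$ exactly in the state that follows an overflow.

The reward is $r(s,a)=\mathbb 1\{a=0\}$.

Let $\mu$ be uniform on the $K$ states $(x,0,0)$. If $G$ contains one of them, the inequality in Assumption 3 is trivial. Otherwise the next state lies in $G$ with probability at most $\lambda$. The behavior policy $\pi_b=\bar\pi$ plays action $1$ with probability $1/\tau$. Since $\tau\ge2$, every policy satisfies the overlap bound.

**Data Collection.** Couple the models by using the same actions and coins. Counting from a reset, the first two overflows occur at ticks $KU$ and $2KU$ in $\mathcal M_1$. They occur at ticks $KU$ and $2KU-K=m$ in $\mathcal M_2$. The coordinates $x$ and $j$ always agree. So the datasets agree unless some uninterrupted run of action $1$ contains $m$ ticks.

Fix the starting time of a run, and suppose that its $m$-th tick occurs at its $(km+g)$-th step. This requires $km+g$ plays of action $1$. It also requires $m$ disjoint runs of $k$ successes, which have at most $\binom{g+m}{m}$ placements. The datasets therefore differ with probability at most
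$$N\sum_{g\ge0}\binom{g+m}{m}\tau^{-km-g}\lambda^{km}\le2^{m+1}N(\lambda/\tau)^{km}=2^{m+1}N\lambda^{km(1+t\log\tau)}.$$

Let $k$ be the least positive integer for which this is at most $1/2$ and $H\lambda^k\le c_0$, where $c_0<1$ is a small constant. Then $k=O(\log(NH))$, so $H\ge4m(k+1)$ under our hypothesis on $H$. Minimality of $k$ gives
$$(H\lambda^k)^m\ge c\min\{1,\ H^mN^{-1/(1+t\log\tau)}\}.$$

**Policy Values.** The policy $\pi_e$ plays $1$ until the $m$-th tick. If the flag is then raised, it plays $0$ forever. Otherwise it keeps playing $1$. Its value is $0$ in $\mathcal M_1$. In $\mathcal M_2$, Lemma 7 shows that its value is at least
$$\tfrac H2\Pr(L_{\lfloor H/2\rfloor}\ge m)\ge cH(H\lambda^k)^m.$$
The data laws are within total variation distance $1/2$. Hence every estimator errs by at least half of this gap, with probability at least $1/4$, in one of the models.

**Stationary Evaluation Policy.** Now raise the flag exactly after a successful toss that leaves the counter at $KU-1$. Set $r=f$, and let $\pi_e$ always play $1$. The observations agree before tick $m-1$, so we choose $k$ as above with $m-1$ in place of $m$.

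When toss $h$ succeeds and $L_h=m-1$, the next state is rewarded in $\mathcal M_2$ but not in $\mathcal M_1$. For $H/2<h<H$, this has probability at least
$$\lambda\Pr(L_{\lfloor H/2\rfloor}\ge m-1)-\Pr(L_H\ge m).$$
A state can be rewarded in $\mathcal M_1$ alone only if $L_H\ge m$. By Lemma 7, the values differ by at least
$$cH(H\lambda^k)^{m-1}-2H(H\lambda^k)^m.$$
For small $c_0$ this is at least half of its first term, and we conclude as before. ∎

### A.3 Proof of the Lower Bound from Sensitivity, Theorem 2

**Environments.** Let $\mathcal S=\{0,1,-1\}$, $\mathcal U=\{1,-1\}$, $\mathcal A=\{0,1\}$ and $r(s,a)=\mathbb 1\{a=0\}$. Initially $s=0$ and $u$ is uniform. For a parameter $\eta$, set $\pi_b(1\mid s,u)=(1+\eta u)/2$.

- After action $0$, the next state is $0$ and $u$ is redrawn uniformly.
- After action $1$, a confounder equal to $1$ first flips to $-1$ with probability $\eta/(1+\eta)$. Then, with probability $1/H$, the next state displays $u$ and $u$ is redrawn uniformly. Otherwise the next state is $0$ and $u$ is kept.

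The two models use $\eta=0$ and $\eta=\varepsilon/(1+\varepsilon)$. The assumptions hold with $\bar\pi$ uniform and $\mu$ the point mass at $0$.

**Observations.** Suppose that $u$ is uniform given the observed history. Then action $1$ has probability $1/2$. The probability that action $1$ is played and $u=1$ after the possible flip is
$$\frac12\cdot\frac{1+\eta}2\cdot\frac1{1+\eta}=\frac14.$$
So $u$ is again uniform. By induction, the law of the data does not depend on $\eta$.

**Policy Values.** Let $\pi_e$ play $1$ until the first nonzero state. If that state is $-1$, it plays $0$ forever, and otherwise it plays $1$ forever. A first display at transition $h$ equals $1$ with probability $\frac12(1+\eta)^{-h}$. The values therefore differ by
$$\sum_{h=1}^{H}\frac1H\Big(1-\frac1H\Big)^{h-1}(H-h)\,\frac{1-(1+\eta)^{-h}}2.$$
Keep the terms with $H/4\le h\le H/2$. Since $1-(1+\eta)^{-h}\ge\frac12\min\{1,\eta h\}$ and $\eta\ge\frac12\min\{1,\varepsilon\}$, their sum is at least $c\min\{H,\varepsilon H^2\}$. ∎

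## Appendix B. Proof of the Extrapolation Inequality, Theorem 4

### B.1 A Common Linear Representation

Put $D=2U$, and mark the two models by superscripts. A *word* from $s_1$ is a sequence $w=(a_1,s_2,\dots,a_j,s_{j+1})$ with every $\bar\pi(a_h\mid s_h)>0$. Its length is $|w|=j\ge0$.

Write $\pi(w)$ for the product of the action probabilities of $\pi$ along $w$. For $\pi\in\Pi$ we have $\pi(ww')=\pi(w)\pi'(w')$, where $\pi'\in\Pi$ is a continuation. So any bound that holds for all of $\Pi$ can be applied after any prefix.

For a one-step word $w=(a,s')$ from $s$, let $B_w$ be the block-diagonal $D\times D$ matrix whose $i$-th block has $(u,u')$ entry
$$\frac{\pi_b^i(a\mid s,u)}{\Gamma\,\bar\pi(a\mid s)}\ \mathbb P^i(s',u'\mid s,u,a).$$
The prefactor lies in $[\Gamma^{-2},1]$. Extend to all words by $B_{ww'}=B_wB_{w'}$, with the identity for the empty word.

Vectors are rows, and $\mathbf 1$ is the column of ones. Let $p(w)$ be the sum of the entries of $B_w$. Words with $p(w)=0$ are omitted from all sums. Since the entries are nonnegative,
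$$p(ww')\le p(w)p(w'),\qquad \|xB_w\|_2\le\|xB_w\|_1\le p(w)\|x\|_2.\tag{1}$$

Each block is dominated by a transition kernel. Hence, for any evaluation policy or for $\bar\pi$, and any prefix-free set $\mathcal E$ of words from a fixed state,
$$\sum_{w\in\mathcal E}\pi(w)\|xB_w\|_1\le\|x\|_1,\qquad \sum_{w\in\mathcal E}\pi(w)p(w)\le D.\tag{2}$$

If $\pi\in\Pi$ and $\ell$ divides $b$, then applying Assumption 3 every $\ell$ steps gives
$$\sum_{|w|=b:\ s_2,\dots,s_{b+1}\in G}\pi(w)p(w)\le D\big(\lambda+(1-\lambda)K\mu(G)\big)^{b/\ell}.\tag{3}$$

### B.2 Choice of Constants

We make the following choices in order. None depends on the two models.

1. Set $\kappa_1=2\beta<1$. Since $\beta(1+t\log\tau)<1$, we have $\lambda^{(1-\beta)/\ell}\tau^\beta<1$. Choose $\rho<1$ close to $1$ and $\eta>0$ small, and set $\lambda_1=\lambda+(1-\lambda)\eta$, so that the following holds for $i=1$:
$$\lambda_i^{(1-\kappa_i/2)/\ell}(\tau/\rho)^{\kappa_i/2}<1.\tag{4}$$

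2. Set $\lambda_0=\lambda+(1-\lambda)\frac m{m+1}<1$. Choose $\kappa_0\in(0,\kappa_1]$ so small that (4) holds for $i=0$.

3. Using (4), choose a multiple $b$ of $\ell$ such that, with $R=(\tau/\rho)^{b/2}$,
$$D^2\lambda_i^{b/\ell}+R^{\kappa_i}\big(D^2\lambda_i^{b/\ell}\big)^{1-\kappa_i/2}\le\tfrac12\qquad(i=0,1).\tag{5}$$

4. Set $C_1=D^2+DR$. Choose $W\ge\frac12\log\frac D{1-\rho}$ such that
$$C_1\big(D^2e^{-\kappa_0W}+DRe^{-(1-\kappa_1)W}\big)\le\tfrac12.\tag{6}$$

### B.3 Levels and Traps

For each observed state $s$, define a quadratic form on $\mathbb R^D$ by
$$Q_s(x)=\sum_{w\text{ from }s}\rho^{|w|}\,\bar\pi(w)\,\frac{(xB_w\mathbf 1)^2}{p(w)}.$$
The empty word gives a lower bound, while (1) and (2) give an upper bound:
$$\frac{(x\mathbf 1)^2}{D}\le Q_s(x)\le\frac{D}{1-\rho}\|x\|_2^2.\tag{7}$$

When a function indexed by states is applied to $xB_w$, it is taken at the last state of $w$, and we drop the index.

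Let $\pi\in\Pi$, and let $\mathcal E$ be a prefix-free set of words of length at most $b$. Keeping only the terms $ww'$ with $w\in\mathcal E$ and using (1), we get
$$Q_s(x)\ge\sum_{w\in\mathcal E}\rho^{|w|}\bar\pi(w)\,Q(xB_w)/p(w).$$
Since $\pi(w)\le\tau^{|w|}\bar\pi(w)$, it follows that
$$\sum_{w\in\mathcal E}\pi(w)\frac{Q(xB_w)}{p(w)}\le R^2Q_s(x).\tag{8}$$

Fix an orthonormal eigenbasis of each $Q_s$, and call its elements the *modes* at $s$. The *level* of a mode $\xi$ is
$$v(\xi)=\tfrac12\log Q_s(\xi)\in[-\infty,W].$$
By (7), every state has a mode of nonnegative level.

For $v\in\mathbb R$, let $G_v$ be the set of states that have a mode with level in $[v-W,v+W]$. Call $v$ a *trap* if $K\mu(G_v)>\frac m{m+1}$.

**Lemma 8 (There Are Few Traps).** *The traps below $-W$ are covered by at most $m$ closed intervals of length $4W$.*

*Proof.* Consider $j\ge1$ such traps at pairwise distances greater than $2W$. Their windows $[v-W,v+W]$ are disjoint and contain only negative numbers. Each state has at most $D-1$ modes of negative level. Summing $K\mu(G_v)$ over these traps gives
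$$j\,\frac m{m+1}<K(D-1)=m,$$
so $j\le m$. The intervals of radius $2W$ around a maximal such family cover all traps below $-W$. ∎

We next weight each mode by its level. For $y\in\mathbb R$, set $\kappa(y)=\kappa_0$ if the states with a mode of level in $[y-2W,y+2W]$ have $\mu$-mass greater than $\eta/K$. Otherwise set $\kappa(y)=\kappa_1$. Define
$$\phi(v)=\exp\int_0^v\kappa(y)\,dy,\qquad\phi(-\infty)=0,\qquad \Phi_s(x)=\sum_{\xi\text{ mode at }s}|\langle x,\xi\rangle|\,\phi(v(\xi)).$$

The $\mu$-mass in the definition of $\kappa(y)$ integrates over $y$ to at most $4WD$. So the first case occurs on a set of Lebesgue measure at most $4WDK/\eta$, and
$$c\,e^{\kappa_1v}\le\phi(v)\le Ce^{\kappa_1v}.\tag{9}$$
By (7), each mode satisfies $|\xi\mathbf 1|\le\sqrt D\,e^{v(\xi)}$. Since $v(\xi)\le W$ and $\kappa_1<1$, this gives
$$|x\mathbf 1|\le C\,\Phi_s(x).\tag{10}$$

### B.4 Growth Occurs Only at Traps

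**Lemma 9.** *Let $\pi\in\Pi$.*

*(a) For every $x$ and every $j\le b$, we have $\sum_{|w|=j}\pi(w)\Phi(xB_w)\le C_1\Phi_s(x)$.*

*(b) If $\xi$ is a mode whose level is not a trap, then $\sum_{|w|=b}\pi(w)\Phi(\xi B_w)\le\phi(v(\xi))$.*

*Proof.* By the triangle inequality, it suffices to prove (a) for a mode $\xi$. If $v(\xi)=-\infty$, then (8) shows that the left sides of (a) and (b) vanish. So assume that $v=v(\xi)$ is finite.

Let $\mathcal E$ be a prefix-free set of words of length at most $b$. Consider the pairs $(w,\xi')$, where $w\in\mathcal E$ and $\xi'$ is a mode at the last state of $w$. Let the measure $\nu$ give such a pair mass $\pi(w)p(w)$. By (2), its total mass is at most $D^2$. Put
$$\chi=\frac{|\langle\xi B_w,\xi'\rangle|}{p(w)}\le1,\qquad\Delta=v(\xi')-v.$$
Then
$$\sum_{w\in\mathcal E}\pi(w)\Phi(\xi B_w)=\int\chi\,\phi(v+\Delta)\,d\nu,$$
and (8) says that $\int\chi^2e^{2\Delta}d\nu\le R^2$. For $0<\theta\le1$ we have $\chi\le\chi^\theta$. So Hölder's inequality gives, for every set $E$ of pairs,
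$$\int_E\chi e^{\theta\Delta}\,d\nu\le R^\theta\,\nu(E)^{1-\theta/2}.\tag{11}$$

For (a), let $\mathcal E$ be the words of length $j$. Use $\phi(v+\Delta)\le\phi(v)(1+e^\Delta)$ and (11) with $\theta=1$. This gives the bound $(D^2+DR)\phi(v)$.

For (b), stop each word at the first step that lands outside $G_v$, or at length $b$ if there is none. Let $\mathcal E$ be the set of stopped words. Expand $\xi B_w$ into modes at the stopping time, and carry each term forward to length $b$. We bound the terms in two groups.

*Near terms, with $|\Delta|\le W$.* Here the last state of $w$ lies in $G_v$. So $|w|=b$ and every step of $w$ landed in $G_v$.

If $K\mu(G_v)\le\eta$, put $i=1$. Otherwise put $i=0$. In that case $\kappa(y)=\kappa_0$ throughout $[v-W,v+W]$, and $K\mu(G_v)\le\frac m{m+1}$ because $v$ is not a trap.

In both cases, (3) shows that the near pairs have mass at most $D^2\lambda_i^{b/\ell}$. On these pairs, $\phi(v+\Delta)\le\phi(v)(1+e^{\kappa_i\Delta})$. By (11) and (5), they contribute at most $\phi(v)/2$.

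*Far terms, with $|\Delta|>W$.* If $\Delta<-W$, then $\phi(v+\Delta)\le e^{-\kappa_0W}\phi(v)$. If $\Delta>W$, then
$$\phi(v+\Delta)\le e^{\kappa_1\Delta}\phi(v)\le e^{-(1-\kappa_1)W}e^\Delta\phi(v).$$
So at the stopping time the far terms contribute at most
$$\big(D^2e^{-\kappa_0W}+DRe^{-(1-\kappa_1)W}\big)\phi(v).$$
By (a), carrying them forward multiplies this by at most $C_1$. By (6), the result is at most $\phi(v)/2$. ∎

### B.5 Each Trap Costs One Factor of $H$

Define the seminorm
$$\Psi_s(x)=\sup_{\pi\in\Pi,\ 0\le h\le H}\ \sum_{|w|=h}\pi(w)\,|xB_w\mathbf 1|.$$
Let $\Lambda(v)$ be the largest value of $\Psi_s(\xi)$ over all states $s$ and all modes $\xi$ at $s$ of level at most $v$. Set $\Lambda(v)=0$ if there are none. This function is nondecreasing, and it is at most $\sqrt D$ by (2). Put
$$g(v)=\max\Big\{1,\ \sup_{v'\ge v}\frac{\Lambda(v')}{\phi(v')}\Big\}.$$
Then $g(-W)\le C$. Monotonicity of $\Lambda$ and $\phi$ gives, for $v_0<v_1$,
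$$g(v_0)\le\frac{\phi(v_1)}{\phi(v_0)}\,g(v_1)\le e^{v_1-v_0}g(v_1).\tag{12}$$

**Lemma 10.** *Let $v_0<v_1$ be real numbers.*

*(a) If $(v_0,v_1)$ contains no trap, then $g(v_0)\le CH\,g(v_1)$.*

*(b) If $(-\infty,v_1)$ contains no trap, then $g(v_0)\le C\,g(v_1)$.*

*Proof.* It suffices to bound $\Lambda(v_0)/\phi(v_0)$, since the same argument applies to every point of $[v_0,v_1)$. Fix a mode $\xi$ of level at most $v_0$, a policy $\pi\in\Pi$ and $h\le H$. Put $J=\lfloor h/b\rfloor$.

We move $\xi$ forward in blocks of length $b$, and set aside whatever reaches level $v_1$. Start with $y_\emptyset=\xi$. Given $y_w$ and a further word $w'$ of length $b$, write
$$y_wB_{w'}=y_{ww'}+z_{ww'},$$
where $z_{ww'}$ is the orthogonal projection onto the modes of level at least $v_1$. With sums over $|w|=jb$, define
$$F_j=\sum\pi(w)\Phi(y_w),\qquad Z_j=\sum\pi(w)\Phi(z_w),\qquad Y_j=\sum\pi(w)\|y_w\|_1.$$
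Thus $F_0\le\phi(v_0)$ and $Y_0\le\sqrt D$.

At length $h$, the vector $\xi B_w$ is the sum of the last $y$ and all the $z$'s along $w$, each carried forward to length $h$. Each $z$ satisfies $\Psi(z)\le g(v_1)\Phi(z)$. The last $y$ is controlled by Lemma 9(a) and (10). Therefore
$$\sum_{|w|=h}\pi(w)|\xi B_w\mathbf 1|\le C\,g(v_1)\Big(F_J+\sum_{j=1}^JZ_j\Big).\tag{13}$$

In case (b), Lemma 9(b) applies to every mode occurring in any $y_w$. Since $y$ and $z$ use disjoint sets of modes, $\Phi(y+z)=\Phi(y)+\Phi(z)$, and so $F_{j+1}+Z_{j+1}\le F_j$. The bracket in (13) is then at most $\phi(v_0)$, which proves (b).

In case (a), put $C_2=1+2C_1D$. If $\phi(v_1)\le C_2H\phi(v_0)$, the claim follows from (12). So assume that $\phi(v_1)>C_2H\phi(v_0)$.

Apply Lemma 9(b) to the modes of $y_w$ with level in $(v_0,v_1)$. Apply Lemma 9(a) to those with level at most $v_0$, whose coefficients have absolute sum at most $\sqrt D\|y_w\|_1$. This gives
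$$F_{j+1}+Z_{j+1}\le F_j+C_1\sqrt D\,\phi(v_0)\,Y_j.\tag{14}$$
Also $\|z\|_1\le\sqrt D\,\Phi(z)/\phi(v_1)$ for each part that is set aside. Together with (2), this gives
$$Y_{j+1}\le Y_j+\sqrt D\,Z_{j+1}/\phi(v_1).\tag{15}$$

Suppose that $j\le J$ and that $Y_i\le2\sqrt D$ for all $i<j$. Summing (14), we get
$$F_j+\sum_{i=1}^jZ_i\le(1+2C_1Dj)\,\phi(v_0)\le C_2H\phi(v_0)<\phi(v_1).$$
Summing (15) then gives $Y_j\le2\sqrt D$. By induction, the bracket in (13) is at most $C_2H\phi(v_0)$. This proves (a). ∎

Now descend from level $-W$. By Lemma 8, the half-line below $-W$ consists of:

- intervals covering the traps, of total length at most $4Wm$, which cost at most $e^{4Wm}$ by (12);
- at most $m$ bounded intervals with no trap, each of which costs $CH$ by Lemma 10(a);
- one unbounded interval with no trap, which costs $C$ by Lemma 10(b).

Hence $g(v)\le CH^m$ for all real $v$. By (9), every mode satisfies $\Psi_s(\xi)\le CH^me^{\kappa_1v(\xi)}$. For a mode of level $-\infty$, this follows by letting $v\to-\infty$.

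Write $x=\sum_\xi x_\xi\,\xi$. Since $\kappa_1=2\beta$, we have
$$|x_\xi|e^{\kappa_1v(\xi)}=|x_\xi|^{1-2\beta}\big(x_\xi^2e^{2v(\xi)}\big)^\beta\le\|x\|_1^{1-2\beta}Q_s(x)^\beta.$$
Summing over the $D$ modes gives
$$\Psi_s(x)\le CH^m\,\|x\|_1^{1-2\beta}\,Q_s(x)^\beta.\tag{16}$$

### B.6 Returning to the Data and the Values

Let $x_s=\big(d_0^1(s,\cdot),\,-d_0^2(s,\cdot)\big)$ and $q_s=\|x_s\|_1$, so that $\sum_sq_s=2$. We omit the states with $q_s=0$. By (16) and Jensen's inequality,
$$\sum_s\Psi_s(x_s)\le CH^m\sum_sq_s\Big(\frac{Q_s(x_s)}{q_s^2}\Big)^\beta\le CH^m\Big(\sum_s\frac{Q_s(x_s)}{q_s}\Big)^\beta.\tag{17}$$

Let $P_i=P_i(s,w)$ be the probability that a behavior trajectory of $\mathcal M_i$ begins with $(s,w)$. For $|w|=j$, the definition of $B_w$ gives
$$\bar\pi(w)\,x_sB_w\mathbf 1=\Gamma^{-j}(P_1-P_2),\qquad\bar\pi(w)\,q_s\,p(w)\ge\Gamma^{-j}(P_1+P_2).$$
Hence, reading $0/0$ as $0$,
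$$\bar\pi(w)\frac{(x_sB_w\mathbf 1)^2}{q_s\,p(w)}\le\frac{(P_1-P_2)^2}{P_1+P_2}\le2\big(\sqrt{P_1}-\sqrt{P_2}\big)^2.$$
For $j\le T$, the sum over $s$ and $|w|=j$ is at most $2\mathsf h_T^2$, since taking marginals does not increase the Hellinger distance. For every $j$ it is at most $4$. Thus
$$\sum_s\frac{Q_s(x_s)}{q_s}\le\frac{2\mathsf h_T^2+4\rho^T}{1-\rho}.\tag{18}$$

Finally, fix $\pi\in\Pi$. For $|w|=H$, give $(s,w)$ the weight $\pi(w)\,d_0^i(s,\cdot)B_w^i\mathbf 1$, where $B_w^i$ is the $i$-th block. This weight is between $\Gamma^{-2H}$ and $1$ times the probability of $(s,w)$ under $\pi$ in $\mathcal M_i$.

Let $\tilde V^i$ be the sum of the returns under these weights. Returns are functions of $(s,w)$ with values in $[0,H]$, so
$$0\le V_1^\pi(\mathcal M_i)-\tilde V^i\le H(1-\Gamma^{-2H})\le2\varepsilon H^2,\qquad|\tilde V^1-\tilde V^2|\le H\sum_s\Psi_s(x_s).$$
Combining these with (17) and (18) proves Theorem 4. ∎

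## Appendix C. Proof of the Guarantee for the Likelihood-Based Method, Theorem 3

The class $\mathfrak M$ is compact, so a maximizer exists. The law of a logged trajectory is a polynomial with nonnegative coefficients in the entries of $d_0$ and of $\pi_b(a\mid s,u)\mathbb P(s',u'\mid s,u,a)$.

Round each of these entries up to a multiple of $1/(4nTSUA)$. This produces a *bracket* $\bar P$ that dominates the law pointwise. Its total mass is at most $(1+\frac1{4nT})^{T+1}\le1+\frac1n$. The number of brackets is at most
$$\mathcal N=(1+4nTSUA)^{2S^2U^2A}.$$

Let $P^*$ be the true law, and write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Fix a bracket $\bar P$, and apply Markov's inequality to the square root of its likelihood ratio. The probability that its likelihood is at least that of $P^*$ is at most
$$\Big(\sum\sqrt{\bar PP^*}\Big)^n\le\exp\Big(\frac12-\frac n2\,\mathsf h^2(\bar P,P^*)\Big).$$
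By a union bound, with probability at least $1-\delta$, every bracket with such a likelihood satisfies
$$\mathsf h^2(\bar P,P^*)\le\frac{1+2\log(\mathcal N/\delta)}n.$$

This applies to the bracket of the fitted law $\hat P$. That bracket also satisfies $\mathsf h^2(\bar P,\hat P)\le\sum(\bar P-\hat P)\le1/n$. By the triangle inequality,
$$\mathsf h^2(\hat P,P^*)\le\frac{4+4\log(\mathcal N/\delta)}n.$$
For $T\ge\log n/\log(1/\rho)$ we have $\rho^T\le1/n$. Applying Theorem 4 to the true and fitted models completes the proof. ∎

## Appendix D. Proof of the Lower Bound for Online Exploration, Theorem 6

**Environments.** Let $k=\lceil t\log H\rceil$ and $q=K(U-2)$. We use the observed states $(x,j,f)$ of Appendix A.2, but now every action moves the ladder, and $x$ counts ticks modulo $K$.

The confounder has $U-2$ *live* values and two absorbing values, *open* and *dead*. While it is live, it encodes together with $x$ the number $i<q$ of ticks so far. At the $q$-th tick it becomes open.

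An instance is specified by a *key*, which assigns an action to each pair $(i,j)$ with $i<q$ and $j<k$. Playing any other action at such a pair makes a live confounder dead instead. The flag is raised after a successful toss when the confounder is open, and the reward is the flag. Assumption 3 holds as in Appendix A.2. The number of keys is $A^{kq}\ge H^{qt\log A}$.

**Policy Values.** Ticks are observed, so a policy that knows the key can follow it. Since $\lambda\le H\lambda^k\le1$, Lemma 7 shows that this policy opens the confounder by time $H/2$ with probability at least $c$. The optimal value is therefore at least $c_1H$ for a constant $c_1>0$.

**Observations.** Draw the key uniformly. Suppose that the algorithm uses $n$ episodes, and append one episode of its output policy. First run this procedure with the flag always kept at $0$. This run does not depend on the key.

Each tick is preceded by visits to all the positions $0,\dots,k-1$ at the same tick count. So each episode of this run would open the confounder for at most one key. For every key outside these at most $n+1$ keys, the real run with the same coins and internal randomness is identical and earns no reward.

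The expected value of the output policy is thus at most $H(n+1)A^{-kq}$. This is at most $c_1H/2$ when $n\le cH^{qt\log A}$ and $H\ge C$. Hence some key gives expected suboptimality at least $c_1H/2$. ∎
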